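\documentclass[10pt, conference, twocolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{Secure Lossless Compression: A Short Proof\\ and a Corrected Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure distributed compression of two memoryless, finite-alphabet sources is revisited. A legitimate receiver must recover both sources, while an eavesdropper with correlated side information reads one of the two messages. The inner bound of G\"und\"uz, Erkip and Poor on the compression-equivocation rate region is given a short, self-contained proof, which consists of a greedy partition, random binning and one union bound. Their outer bound is false as stated, for one known reason and for a second one shown here. A corrected outer bound is proved without single-letterization, and the achievable points that satisfy the original bound are identified. The code used for the inner bound is also shown to attain the entire region, which was first determined by Villard and Piantanida.
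\end{abstract}

\section{Introduction}

Sensors that observe a common phenomenon can save rate by exploiting the correlation among their measurements, even when they cannot talk to each other. If some of their links are exposed, the same correlation can also provide secrecy, since a message may reveal much less on its own than it does together with the messages on the protected links. This paper concerns the proofs of the information theoretic limits of such systems, and shows that they need little beyond the random binning proof of the Slepian-Wolf theorem \cite{SW,Cover}.

We study the model of G\"und\"uz, Erkip and Poor \cite{GEP}. Alice and Charlie separately describe their correlated sources to Bob, who must recover both. Eve sees Alice's message and a correlated sequence of her own. Secrecy is measured by Eve's remaining uncertainty about Alice's source, as in Wyner's wiretap channel \cite{Wyner}.

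In \cite{PR}, Prabhakaran and Ramchandran find the least possible leakage when Bob observes his side information directly, and show that plain Slepian-Wolf binning can be suboptimal. Two encoders facing an eavesdropper without side information are treated in \cite{LK}, and a rate-limited helper in \cite{ITW}. The main theorem of \cite{GEP} states inner and outer bounds for the present model. Its inner bound is derived from two random codebooks, one per encoder, and Bob's first decoding step needs the two separately chosen codewords to be jointly typical, which is the content of the Markov lemma. Its outer bound is derived by identifying two auxiliary random variables from the code. In \cite{SSA}, this approach is extended to the case in which either link may be tapped.

The closest work is that of Villard and Piantanida \cite{VP}, who determine the exact region. They obtain achievability by specializing a lossy scheme with superposition coding and binning at both encoders. That scheme is analyzed by joint decoding of three codebooks or, alternatively, by time sharing among different decoding orders. They also point out that one inequality in the outer bound of \cite{GEP} is invalid \cite[Remark~7]{VP}. We show that this bound remains false after that inequality is removed, which to our knowledge has not been noted. Hence the theorem of \cite{GEP} cannot be proved exactly as printed. We prove its inner bound unchanged, prove a corrected outer bound, and determine for which achievable points the printed outer bound holds.

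Two observations shorten the proofs. First, Alice's auxiliary description can be a fixed label of her source sequence, assigned greedily, which Bob need not decode in a separate step. One split of her rate then covers every Slepian-Wolf rate pair, with a five-term union bound for the error and a counting bound for the equivocation. There is no codebook at Charlie, no random codebook at Alice, no Markov lemma and no time sharing of codes. The only limit theorem used is the weak law of large numbers. Second, the auxiliary variables of the outer bound can be written down without looking at the code, using an erasure channel and a one-time pad.

The individual tools are not new. The two-part form of Alice's message is that of \cite{PR,ITW,GEP}, and random binning is due to Cover \cite{Cover}. The greedy step follows the maximal code method of Feinstein \cite{Feinstein}; see also \cite{CK}. Judging a description by a conditional probability of typicality follows Wyner \cite{WynerSI}. Shared randomness between two auxiliary variables is used in \cite{WA} to show that the Berger-Tung outer bound is loose, and a related device for broadcast channels appears in \cite{Nair}.

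Section \ref{s:system} fixes the model. Section \ref{s:main} contains the bounds, the counterexamples and the exact region, and Section \ref{s:uncoded} treats uncoded side information. The two theorems are proved in the appendices.

\section{System Model}\label{s:system}

The triples $(A_i,C_i,E_i)$, $i=1,\ldots,N$, are independent and identically distributed (i.i.d.) with law $p_{ACE}$ on a finite set $\mathcal{A}\times\mathcal{C}\times\mathcal{E}$. Alice, Charlie and Eve observe $A^N$, $C^N$ and $E^N$, respectively. We write $I_M=\{1,\ldots,M\}$ and $[x]^+=\max\{x,0\}$. Logarithms are to base 2, and all auxiliary random variables have finite alphabets.

An $(M_A,M_C,N)$ code consists of encoders\footnote{Private randomness at the encoders does not change the results. Our codes are deterministic, and our converse arguments use only the Markov chains $J-A^N-(C^N,E^N,K)$ and $K-C^N-(A^N,E^N,J)$.} $f_A:\mathcal{A}^N\to I_{M_A}$ and $f_C:\mathcal{C}^N\to I_{M_C}$, and a decoder $g:I_{M_A}\times I_{M_C}\to\mathcal{A}^N\times\mathcal{C}^N$. The messages are $J=f_A(A^N)$ and $K=f_C(C^N)$, and the error probability is $P_e^N=\Pr\{g(J,K)\ne(A^N,C^N)\}$.

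\begin{defn}\label{d:ach}
The region $\cR$ consists of the nonnegative triplets $(R_A,R_C,\Delta)$ such that, for every $\epsilon>0$, some code has $P_e^N<\epsilon$ and
\begin{gather*}
\log M_A\le N(R_A+\epsilon),\qquad \log M_C\le N(R_C+\epsilon),\\
H(A^N|J,E^N)\ge N(\Delta-\epsilon).
\end{gather*}
Such triplets are called \emph{achievable}.
\end{defn}

\section{Secure Distributed Compression}\label{s:main}

We first recall the two regions of \cite{GEP}, and then define the corrected outer region.

\begin{defn}
Let $\cP$ be the set of pairs $(U,V)$, jointly distributed with $(A,C,E)$, for which $U-A-(C,E)$ and $V-C-(A,E)$ are Markov chains. Let $\cP_{out}$ consist of the pairs in $\cP$ with $H(C|A,V)=0$, and let $\cP_{in}$ consist of the pairs in $\cP_{out}$ whose joint law with the sources is $p_{ACE}\,p_{U|A}\,p_{V|C}$.
\end{defn}

\begin{defn}
Consider the conditions
\begin{align}
R_C &\ge I(C;V), \label{e:1}\\
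R_A &\ge H(A|V), \label{e:2}\\
\Delta &\le [I(A;V|U)-I(A;E|U)]^+, \label{e:3}\\
\Delta &\le \min\{R_C-H(C|A),\,I(A;C)\}, \label{e:4}\\
\Delta &\ge [H(A|E)-R_A]^+. \label{e:5}
\end{align}
The region $\cR_{in}$ is the convex hull of the triplets that satisfy (\ref{e:1})--(\ref{e:5}) for some $(U,V)\in\cP_{in}$. The region $\cR_{out}$ is defined in the same way from $\cP_{out}$.
\end{defn}

\begin{defn}
The region $\cR'_{out}$ consists of the nonnegative triplets that, for some $(U,V)\in\cP$, satisfy (\ref{e:2})--(\ref{e:4}) and
\begin{equation}
R_C\ge I(C;V)+H(C|A,V). \label{e:6}
\end{equation}
\end{defn}

Thus the correction drops (\ref{e:5}), and it charges $H(C|A,V)$ to Charlie's rate instead of requiring it to vanish. Theorem~3.1 of \cite{GEP} asserts that $\cR_{in}\subseteq\cR\subseteq\cR_{out}$. We prove the following.

\begin{thm}\label{t:main}
For every $p_{ACE}$ on finite alphabets,
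\[ \cR_{in}\subseteq\cR\subseteq\cR'_{out}. \]
Moreover, an achievable triplet lies in $\cR_{out}$ if and only if it satisfies (\ref{e:5}), and satisfies (\ref{e:1})--(\ref{e:2}) for some $V$ with $V-C-(A,E)$ and $H(C|A,V)=0$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:main}.
\end{IEEEproof}

For example, the choice $V=C$ shows that the printed outer bound holds for all achievable triplets that satisfy (\ref{e:5}) and $R_C\ge H(C)$.

Neither correction can be omitted. As observed in \cite{VP}, lowering $\Delta$ preserves achievability, so (\ref{e:5}) is not a necessary condition. For instance, if $A=C$ is a fair bit and $E$ is constant, then $(0,1,0)$ is achievable and violates (\ref{e:5}). The second defect is independent of this one.

\begin{lem}\label{l:counter}
Suppose that $p_{AC}(a,c)>0$ for all $(a,c)$ and that $I(A;C)>0$. Then $(H(A),H(C|A),0)$ is achievable and satisfies (\ref{e:5}), but is not in $\cR_{out}$.
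\end{lem}
\begin{IEEEproof}
The rate pair is a corner of the Slepian-Wolf region, and (\ref{e:5}) holds since $H(A|E)\le H(A)$. Let $(U,V)\in\cP_{out}$. If $p(v|c)$ and $p(v|c')$ are both positive, then so are $p(a,c,v)$ and $p(a,c',v)$ for every $a$, and $H(C|A,V)=0$ forces $c=c'$. Hence $V$ determines $C$. By (\ref{e:1}), every point of $\cR_{out}$ then has $R_C\ge H(C)>H(C|A)$.
\end{IEEEproof}

The step that fails is \cite[eq.~(20)]{GEP}, where $H(C^N|A^N,K)$ is equated with $\sum_i H(C_i|A_i,K,C^{i-1})$. In general the first quantity is only bounded above by the second, while the argument needs the opposite direction.

The code that we use for the inner bound achieves a region described by $U$ alone.

\begin{defn}
For $U$ satisfying $U-A-(C,E)$, let
\begin{align*}
D_U(R_C)={}&\min\{I(A;C|U),\,R_C-H(C|A)\}\\
&-I(A;E|U).
\end{align*}
The region $\cR^*$ consists of the triplets that satisfy the Slepian-Wolf conditions
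\begin{equation}\label{e:SW}
\begin{gathered}
R_A\ge H(A|C),\qquad R_C\ge H(C|A),\\
R_A+R_C\ge H(A,C),
\end{gathered}
\end{equation}
together with $0\le\Delta\le\sup_U D_U(R_C)$.
\end{defn}

Appendix \ref{a:main} shows that $\cR_{in}\subseteq\cR^*\subseteq\cR$. A standard telescoping argument, which Theorem \ref{t:main} does not need, shows that the last inclusion is an equality. This recovers the result of Villard and Piantanida.

\begin{thm}[\cite{VP}]\label{t:exact}
For every $p_{ACE}$ on finite alphabets, $\cR=\cR^*$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{a:exact}.
\end{IEEEproof}

In \cite[Theorem~4]{VP} the region is written with the constraint $R_C\ge H(C|U)$ in place of the minimum in $D_U$. The form above corresponds to the lossless case of \cite[Theorem~1]{VP}.

Since $I(A;C|U)\le I(A;C)$ whenever $U-A-C$, a constant $U$ is optimal when Eve has no side information. This gives the following known case; see \cite{LK,GEP}.

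\begin{cor}
If $E$ is constant, a nonnegative triplet is achievable if and only if it satisfies (\ref{e:4}) and (\ref{e:SW}).
\end{cor}

\section{Uncoded Side Information at Bob}\label{s:uncoded}

Suppose now that Bob observes $B^N=C^N$ directly. This is the case $R_C=\log|\mathcal{C}|$, in which Charlie can forward his sequence. Then $R_C-H(C|A)\ge I(A;C)\ge I(A;C|U)$, and the first condition in (\ref{e:SW}) implies the other two. Theorem \ref{t:exact} therefore reduces to the result of \cite{PR,ITW}.

\begin{cor}
If Bob observes $B^N$, then $(R_A,\Delta)$ is achievable if and only if $R_A\ge H(A|B)$ and
\[ 0\le\Delta\le\sup_U\,\{I(A;B|U)-I(A;E|U)\}, \]
where the supremum is over $U$ with $U-A-(B,E)$.
\end{cor}

\section{Conclusion}

For memoryless finite-alphabet sources, we have shown that a Slepian-Wolf code attains the compression-equivocation rate region if part of Alice's bin index depends only on a greedily assigned label. This gives a short proof of the inner bound of \cite{GEP} and of the direct part of the lossless theorem of \cite{VP}. We have also shown that the outer bound of \cite{GEP} needs two corrections, after which it follows from Fano's inequality and an explicit choice of the auxiliary variables.

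\appendices
\section{Proof of Theorem \ref{t:main}}\label{a:main}

We use two elementary facts. First, if $V-C-A$, then $I(C;V)=I(A;V)+I(C;V|A)$, that is,
\begin{equation}
I(C;V)+H(C|A,V)=H(C|A)+I(A;V). \label{e:id}
\end{equation}
Second, auxiliary variables can be \emph{mixed}. Given finitely many $U_q$ with $U_q-A-(C,E)$ and an independent random index $Q$, the variable $U=(Q,U_Q)$ satisfies the same Markov chain. Every entropy of the sources conditioned on $U$ is the average of those conditioned on the $U_q$. The same applies to $V$.

\medskip
\emph{Inner bound:} Step 1 shows that $\cR_{in}\subseteq\cR^*$, and Steps 2--4 show that $\cR^*\subseteq\cR$.

\smallskip
\emph{1) Removing $V$.} Let (\ref{e:1})--(\ref{e:5}) hold with $(U,V)\in\cP_{in}$. By (\ref{e:id}), conditions (\ref{e:1}) and (\ref{e:2}) read
\[ H(A)-R_A\le I(A;V)\le R_C-H(C|A). \]
Since $0\le I(A;V)\le I(A;C)$, they imply (\ref{e:SW}). The chains $V-C-(A,U)$ and $U-A-V$ give, respectively,
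\begin{align*}
I(A;V|U)&\le I(A;C|U),\\
I(A;V|U)&\le I(A;V)\le R_C-H(C|A).
\end{align*}
So (\ref{e:3}) implies $\Delta\le[D_U(R_C)]^+$. The choice $U=A$ gives $D_A(R_C)=0$, and hence the triplet is in $\cR^*$. Mixing shows that $\sup_U D_U(R_C)$ is concave in $R_C$. Thus $\cR^*$ is convex and contains $\cR_{in}$.

\smallskip
\emph{2) Labels.} Fix a triplet in $\cR^*$, a number $\delta\in(0,1/2)$, and $U$ with $D_U(R_C)\ge\Delta-\delta$. For the analysis, let $(U^N,A^N,C^N,E^N)$ be i.i.d.\ with law $p_{UACE}$. Bold letters denote sequences of length $N$.

A tuple of sequences is \emph{typical} if each of its subtuples $\vx$, corresponding to a subset $X$ of $U,A,C,E$, satisfies $|{-\frac1N}\log p(\vx)-H(X)|\le\delta$. For typical $(\vx,\vy)$ we have
\begin{equation}
2^{-N(H(X|Y)+2\delta)}\le p(\vx|\vy)\le 2^{-N(H(X|Y)-2\delta)}. \label{e:prob}
\end{equation}
Hence for each $\vy$, with $Y$ possibly empty,
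\begin{equation}
|\{\vx:(\vx,\vy)\text{ is typical}\}|\le 2^{N(H(X|Y)+2\delta)}. \label{e:count}
\end{equation}
By the weak law of large numbers, the probability $\theta_N$ that $(U^N,A^N,C^N,E^N)$ is not typical tends to zero.

Say that $\vu$ \emph{covers} $\va$ if $p(\va)>0$ and
\[ \Pr\{(\vu,\va,C^N,E^N)\text{ is typical}\mid A^N=\va\}\ge1-\delta. \]
In that case $(\vu,\va)$ is typical. Because $U-A-(C,E)$, conditioning also on $U^N=\vu$ does not change this probability. By Markov's inequality, $U^N$ therefore fails to cover $A^N$ with probability at most $\theta_N/\delta$.

Let $L=2^{N(H(A|U)-3\delta)}$, and start with all of $\mathcal{A}^N$ unlabeled. As long as some $\vu$ covers at least $L$ unlabeled sequences, give all of these the label $\vu$. When no such $\vu$ remains, give the remaining sequences the label $*$. Denote the label of $\va$ by $w(\va)$, and let $W=w(A^N)$.

Each round labels at least $L$ typical sequences, of which there are at most $2^{N(H(A)+\delta)}$. So there are at most $2^{N(I(A;U)+4\delta)}$ rounds, and
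\begin{equation}
H(W)\le N(I(A;U)+4\delta)+1. \label{e:HW}
\end{equation}
Every $\vu$ covers fewer than $L$ sequences with label $*$. By (\ref{e:prob}), their total probability given $U^N=\vu$ is at most $2^{-N\delta}$. Hence $\Pr\{W=*\}\le\theta_N/\delta+2^{-N\delta}$. Every other sequence is covered by its own label, so for large $N$ the event
\[ G=\{W\ne *\text{ and }(W,A^N,C^N,E^N)\text{ is typical}\} \]
has probability at least $1-2\delta$.

\smallskip
\emph{3) The code.} Let
\begin{equation}
S=\max\{H(A|C,U),\;H(A,C|U)-R_C\}. \label{e:S}
\end{equation}
Then $0\le S\le R_A$ by (\ref{e:SW}). Since $H(C|A,U)=H(C|A)$, we also have
\begin{equation}
H(A|E,U)-S=D_U(R_C). \label{e:SD}
\end{equation}
Choose three independent, uniformly random maps:
\begin{itemize}
\item $b$ assigns the labels to $M_1=\lceil2^{N(R_A-S)}\rceil$ bins;
\item $s$ assigns $\mathcal{A}^N$ to $M_2=\lceil2^{N(S+3\delta)}\rceil$ bins;
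\item $f_C$ assigns $\mathcal{C}^N$ to $M_C=\lceil2^{N(R_C+3\delta)}\rceil$ bins.
\end{itemize}
Alice sends $J=(b(W),s(A^N))$ and Charlie sends $K=f_C(C^N)$. Call $(\va',\vc')$ a \emph{candidate} if $w(\va')\ne*$ and $(w(\va'),\va',\vc')$ is typical. Bob outputs a candidate that would produce the messages $(J,K)$, or an arbitrary pair if there is none.

Fix a source outcome in $G$. The true pair $(\va,\vc)$ is then a candidate, and the other candidates fall into five classes. In the table, ``same'' means that $\va'\ne\va$ and $w(\va')=w(\va)$, while ``other'' means that $w(\va')\ne w(\va)$. The third column lists the maps whose values must collide for the candidate to produce $(J,K)$.
\begin{center}
\small
\begin{tabular}{ccccc}
\hline
$\va'$ & $\vc'$ & maps & $h$ & $r$\\
\hline
$=\va$ & $\ne\vc$ & $f_C$ & $H(C|A)$ & $R_C$\\
same & $=\vc$ & $s$ & $H(A|C,U)$ & $S$\\
same & $\ne\vc$ & $s,f_C$ & $H(A,C|U)$ & $S+R_C$\\
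other & $=\vc$ & $b,s$ & $H(A|C)$ & $R_A$\\
other & $\ne\vc$ & $b,s,f_C$ & $H(A,C)$ & $R_A+R_C$\\
\hline
\end{tabular}
\end{center}
By (\ref{e:count}), each class has at most $2^{N(h+2\delta)}$ members. Each member produces $(J,K)$ with probability at most $2^{-N(r+3\delta)}$. In every row $h\le r$, by (\ref{e:SW}) and (\ref{e:S}). The error probability averaged over the maps is thus at most $2\delta+5\cdot2^{-N\delta}$. We fix maps that meet this bound.

\smallskip
\emph{4) Equivocation.} On $G$ the pair $(W,E^N)$ is typical. Conditioning on the indicator of $G$ and using (\ref{e:count}), we get
\begin{equation}
H(E^N|W)\le1+N\big(H(E|U)+2\delta+2\delta\log|\mathcal{E}|\big). \label{e:HE}
\end{equation}
With $\kappa=9+2\log|\mathcal{E}|$, it follows that
\begin{align}
&H(A^N|J,E^N)\ge H(A^N|W,E^N)-\log M_2 \label{e:q1}\\
&\quad=NH(A,E)-H(W)-H(E^N|W)-\log M_2 \label{e:q2}\\
&\quad\ge N\big(H(A|E,U)-S-\kappa\delta\big)-3, \label{e:q3}
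\end{align}
where (\ref{e:q1}) holds since $J$ is a function of $(W,s(A^N))$; (\ref{e:q2}) holds since $W$ is a function of $A^N$; and (\ref{e:q3}) uses (\ref{e:HW}), (\ref{e:HE}) and the identity
\[ H(A,E)-I(A;U)-H(E|U)=H(A|E,U), \]
which follows from $U-A-E$.

By (\ref{e:SD}), the equivocation rate is at least $\Delta-(\kappa+1)\delta-3/N$. The two compression rates exceed $R_A$ and $R_C$ by at most $3\delta+2/N$. Taking $\delta$ small and then $N$ large proves $\cR^*\subseteq\cR$.

\medskip
\emph{Outer bound:} Let $(R_A,R_C,\Delta)\in\cR$, and take a code as in Definition \ref{d:ach} with $\epsilon<1/2$. Put $\eta=\epsilon+h_2(\epsilon)+\epsilon\log(|\mathcal{A}||\mathcal{C}|)$, where $h_2$ is the binary entropy function. Fano's inequality gives $H(A^N,C^N|J,K)\le N(\eta-\epsilon)$. Therefore
\begin{align}
NH(A|C)\le H(A^N|K)&\le N(R_A+\eta), \nonumber\\
NH(C|A)\le H(C^N|J)&\le N(R_C+\eta), \label{e:CJ}\\
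NH(A,C)&\le N(R_A+R_C+2\eta). \nonumber
\end{align}
Also $H(A^N|J,C^N)\le H(A^N|J,K)\le N(\eta-\epsilon)$, so
\begin{align}
N(\Delta-\eta)&\le H(A^N|J,E^N)-H(A^N|J,C^N) \label{e:gap}\\
&\le I(A^N;C^N|J) \nonumber\\
&=H(C^N|J)-NH(C|A). \nonumber
\end{align}
Here $H(C^N|J)\le N\min\{R_C+\eta,H(C)\}$. Letting $\epsilon\to0$, we obtain (\ref{e:SW}) and (\ref{e:4}). Definition \ref{d:ach} also gives $\Delta\le H(A|E)$. The rest of the proof does not refer to the code.

We claim that (\ref{e:3}) can always be arranged. Let $V_0$ be any variable with $V_0-C-(A,E)$. Identify $\mathcal{A}$ with the integers modulo $|\mathcal{A}|$, let $U$ be uniform on $\mathcal{A}$ and independent of $(A,C,E,V_0)$, and set
\begin{equation}
V=(V_0,\,A+U). \label{e:pad}
\end{equation}
Each of $U$ and $A+U$, taken alone, is independent of $(A,C,E,V_0)$. Hence $(U,V)\in\cP$, and the quantities $I(C;V)$, $H(A|V)$ and $H(C|A,V)$ are the same as for $V_0$. Taken together, $U$ and $V$ determine $A$. So
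\[ I(A;V|U)-I(A;E|U)=H(A)-I(A;E)\ge\Delta, \]
which proves the claim.

Let $t$ be the right side of (\ref{e:4}). Since $0\le t\le I(A;C)$, we can write $t=\lambda I(A;C)$ with $\lambda\in[0,1]$. Let $V_0$ equal $C$ with probability $\lambda$ and an erasure symbol otherwise, the choice being independent of the sources. Then $I(A;V_0)=t\le R_C-H(C|A)$, which is (\ref{e:6}) by (\ref{e:id}). By (\ref{e:SW}),
\[ H(A|V_0)=\max\{H(A,C)-R_C,\,H(A|C)\}\le R_A, \]
which is (\ref{e:2}). Applying (\ref{e:pad}) gives $\cR\subseteq\cR'_{out}$.

It remains to prove the last assertion of the theorem. Suppose that an achievable triplet satisfies (\ref{e:5}), and satisfies (\ref{e:1})--(\ref{e:2}) for some $V_0$ with $V_0-C-(A,E)$ and $H(C|A,V_0)=0$. Then (\ref{e:pad}) yields a pair in $\cP_{out}$ for which (\ref{e:1})--(\ref{e:5}) all hold. Conversely, a point of $\cR_{out}$ is a finite convex combination of triplets that satisfy (\ref{e:1})--(\ref{e:5}). It satisfies the convex condition (\ref{e:5}), and mixing the corresponding variables $V$ gives (\ref{e:1})--(\ref{e:2}) with $H(C|A,V)=0$. \hfill$\blacksquare$

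\section{Proof of Theorem \ref{t:exact}}\label{a:exact}

Only $\cR\subseteq\cR^*$ is left to show. We keep the notation of the outer bound above, where (\ref{e:SW}) was established, and use the telescoping identity of Csisz\'ar and K\"orner \cite{CK78}. The chain rule gives
\[ H(A^N|J,E^N)=H(A^N,J)+NH(E|A)-H(J,E^N), \]
and likewise with $C$ in place of $E$. So the right side of (\ref{e:gap}) equals
\[ H(J,C^N)-H(J,E^N)-N[H(C|A)-H(E|A)]. \]
Let $U_i=(J,C^{i-1},E_{i+1}^N)$. Given $A_i$, the pair $(C_i,E_i)$ is independent of $U_i$. Exchanging one letter at a time, we have
\begin{align*}
&H(J,C^N)-H(J,E^N)\\
&\quad=\sum_{i=1}^N\big[H(J,C^i,E_{i+1}^N)-H(J,C^{i-1},E_i^N)\big]\\
&\quad=\sum_{i=1}^N\big[H(C_i|U_i)-H(E_i|U_i)\big].
\end{align*}
Let $Q$ be uniform on $I_N$ and independent of everything else, and put $U=(Q,U_Q)$ and $(A,C,E)=(A_Q,C_Q,E_Q)$. This triple has law $p_{ACE}$, the chain $U-A-(C,E)$ holds, and (\ref{e:gap}) becomes
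\[ \Delta-\eta\le I(A;C|U)-I(A;E|U). \]
Moreover, $NH(C|U)\le\sum_iH(C_i|J,C^{i-1})=H(C^N|J)$, so (\ref{e:CJ}) gives
\[ I(A;C|U)\le R_C-H(C|A)+\eta. \]
The last two inequalities imply $\Delta\le D_U(R_C)+2\eta$. We bound $D_U(R_C)$ by its supremum over $U$ and let $\epsilon\to0$. \hfill$\blacksquare$

\end{document}
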